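# Linearization of Aggregation-Diffusion Equations in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, as the dimension $d$ grows, aggregation-diffusion equations on $\mathbb R^d$ with porous-medium-type diffusion reduce to equations with linear diffusion. The diffusivity may be any nondecreasing function of the density with bounded logarithmic slope. The confinement and interaction potentials have bounded Hessians, and initial positions and forces are of order one per coordinate. Errors are measured by the 2-Wasserstein distance divided by $\sqrt d$.

For initial measures with no further structure, we construct a particle method that never evaluates the unknown density. Each particle uses instead the linear Fokker–Planck evolution driven by its own past diffusivities. On bounded time intervals the error is $O((\log d/d)^{1/4})$ after $O(d^4)$ evaluations of such linear densities, each of which may be wrong by a factor $e^{\sqrt d}$.

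If the initial datum satisfies a dimension-free Poincaré inequality and has internal energy $O(d)$, one spatially constant diffusivity, determined by the entropy, gives error $O(d^{-1/6})$. This bound is uniform in time for uniformly convex confinement and convex interaction. Consequences include a closed one-dimensional equation for separable problems, and a polynomial-time sampler for quadratic potentials with initial data uniform on a convex body. The estimates concern large dimension and do not give convergence at fixed $d$.

## 1. Introduction

We study, for large $d$, the aggregation-diffusion equation
$$
\begin{cases}
\partial_t\rho=\nabla\cdot[\rho\nabla(H'(\rho)+V+W*\rho)],& x\in\mathbb R^d,\ t>0,\\
\rho(0)=\rho_0,
\end{cases}\tag{1.1}
$$
where $\rho_0$ is a probability measure, $H$ is an internal energy density, and $V$ and $W$ are confinement and interaction potentials. The diffusion term equals $\Delta(\Theta(\rho)\rho)$, with diffusivity, or *temperature*,
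$$\Theta(r)=H'(r)-H(r)/r .$$
Linear diffusion corresponds to $\Theta\equiv1$ and porous-medium diffusion to $\Theta(r)=r^{m-1}$. Both occur in models of swarming, chemotaxis and crowd motion.

The two cases look very different computationally. Equation (1.1) describes the law of a process
$$
dX_t=-\nabla(V+W*\rho)(X_t)\,dt+\sqrt{2\Theta(\rho(t,X_t))}\,dZ_t,
$$
where $Z$ is a Brownian motion; see [3]. For constant $\Theta$, the law enters only through averages, and observables of such McKean–Vlasov equations can be approximated without the curse of dimensionality [17]. Otherwise a particle needs the value of the unknown density at its own position. Moderately interacting particles and blob methods [18, 6, 9] obtain this value by kernel smoothing, whose cost generally grows exponentially with $d$.

Neural transport methods [5, 15, 20] carry the density or its score along trajectories. Li and Liu [13] extended this approach to nonlinear diffusion by means of a generalized score, with high-dimensional problems as the goal. Their error analysis and their high-dimensional experiments are restricted to linear diffusion. This leaves a basic question: in high dimension, how much harder is nonlinear diffusion than linear diffusion?

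We prove that, to vanishing error per coordinate, the nonlinear problem requires only crude evaluations of linear Fokker–Planck densities. Two observations explain this. First, an error of a factor $e^L$ in a density can be removed by a dilation of ratio $e^{L/d}$, which is negligible when $L\ll d$. Second, a particle that chooses among $e^L$ linear evolutions, in any way depending on its own path, has a law bounded by their sum. A particle can therefore behave as if every other particle had shared its temperature history.

The closest earlier results differ from ours as follows.

- **High-dimensional asymptotics.** Chafaï, Fathi and Simonov [7] prove cutoff as $d\to\infty$ for porous-medium and fast-diffusion Fokker–Planck equations, using explicit Barenblatt solutions. We allow nonconvex, nonseparable and nonlocal forces, for which no explicit solutions are available.
- **Incompressible limits.** David, Mészáros and Santambrogio [10] compare different nonlinear diffusions in Wasserstein distance as $m\to\infty$ at fixed $d$. We compare nonlinear with linear diffusion as $d\to\infty$.

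Our contributions are the following. All are proved under Assumption 2.1.

- **Reduction to linear diffusion.** Theorem 5.1 bounds the error of the particle method for arbitrary initial measures, uniformly in the nonlinearity. It separates the errors due to splitting, linearization, density evaluation and force evaluation.
- **A closed effective equation.** For initial data with a Poincaré inequality and internal energy $O(d)$, Theorem 3.3 replaces $\Theta(\rho(t,x))$ by the scalar $\Theta(\exp\int\rho\log\rho)$. For power laws the energy condition can be dropped at a logarithmic cost.
- **Applications and limits.** Section 6 treats classes in which the linear problems are tractable. It also shows that one temperature does not suffice for general data, and that samples of $\rho_0$ cannot replace density evaluations.

We know of no earlier approximation of (1.1), with nonlinear diffusion and general forces, whose accuracy improves with the dimension.

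Section 2 sets up the gradient flows. Section 3 treats the effective equation and a splitting estimate. Section 4 describes the algorithm, Section 5 analyzes its error, and Section 6 gives examples. Appendix A contains the deferred proofs.

**Notation.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment $M_2(\mu)=\int|x|^2d\mu$, and we identify measures with their densities. The 2-Wasserstein distance is $\mathcal W$, and
$$\operatorname{Ent}\mu=\int\mu\log\mu,\qquad I(\mu)=\int|\nabla\mu|^2/\mu .$$
We also use $\operatorname{Ent}$ for measures of mass less than one, and $\mathcal W$ for two such measures of equal mass. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The heat semigroup $e^{s\Delta}$ is convolution with the density $g_s$ of $N(0,2s\,\mathrm{Id})$. The Poincaré constant $C_P(\mu)$ is the least $c$ such that $\operatorname{Var}_\mu\varphi\le c\int|\nabla\varphi|^2d\mu$ for all smooth $\varphi$. Constants $C$ depend only on the number $B$ below and the final time $T$.

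## 2. Variational Formulation

**Assumption 2.1.** We have $d\ge2$ and, for some $B\ge1$:

1. $\Theta:(0,\infty)\to(0,\infty)$ is nondecreasing, $\Theta(r)/r^B$ is nonincreasing, and $\Theta(1)=1$.
2. $V,W\in C^2(\mathbb R^d)$ have Hessians of operator norm at most $B$, $W$ is even, and $|\nabla V(0)|^2\le Bd$.
3. $M_2(\rho_0)\le Bd$.

The condition $\Theta(1)=1$ fixes the unit of time. All powers $r^{m-1}$ with $1\le m\le B+1$ are allowed, and $m$ may depend on $d$.

We normalize $V(0)=W(0)=0$ and put
$$
f(z)=\int_0^z\Theta(e^y)\,dy,\qquad H(r)=rf(\log r),\qquad P(r)=r\Theta(r).
$$
This changes $H$ only by a linear term. Both $f$ and $H$ are convex. The function $f$ is strictly increasing, $f(z)\ge z$ for all $z$, and $f(z)\le e^{(B+1)z}$ for $z\ge0$. Define
$$
\mathcal H(\mu)=\int\mu f(\log\mu),\qquad
\mathcal V(\mu)=\int V\,d\mu+\frac12\int W*\mu\,d\mu,
$$
$$
E=\mathcal H+\mathcal V,\qquad \bar E=f(\operatorname{Ent})+\mathcal V .
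$$
Jensen's inequality and the elementary bound
$$
-\log r\le\pi|x|^2+e^{-\pi|x|^2}/r-1\qquad(r>0)\tag{2.1}
$$
give
$$
\mathcal H(\mu)\ge f(\operatorname{Ent}\mu)\ge\operatorname{Ent}\mu\ge-\pi M_2(\mu).\tag{2.2}
$$

Let $b[\mu]=\nabla V+\nabla W*\mu$, a $2B$-Lipschitz field. For any coupling $X\sim\mu$, $Y\sim\nu$, Taylor's formula gives
$$
\begin{aligned}
&\|b[\mu](X)-b[\nu](Y)\|\le3B\|X-Y\|,\\
&\big|\mathcal V(\nu)-\mathcal V(\mu)-\mathbb E\,b[\mu](X)\cdot(Y-X)\big|\le C\|X-Y\|^2,\\
&|\mathcal V(\mu)|+\|b[\mu](X)\|^2\le C(d+M_2(\mu)).
\end{aligned}\tag{2.3}
$$

The function $s\mapsto s^dH(s^{-d})=f(-d\log s)$ is convex and nonincreasing, which is McCann's condition [16]. Also, $H$ is superlinear and doubling. Hence each $\Phi\in\{\operatorname{Ent},\mathcal H,E,\bar E\}$ is lower semicontinuous and $(-c)$-convex along generalized geodesics, with $c=0$ for the first two and $c=3B$ for the others. We use three standard facts.

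**(G1)** [1, Theorem 11.2.1]. From every datum in $\mathcal P_2$, the functional $\Phi$ has a unique gradient flow $\mu_t$. It is continuous for $t\ge0$, locally Lipschitz for $t>0$, and $e^{ct}$-Lipschitz in its datum. If $v_t$ is its velocity, then for every $\nu$ and almost every $t$,
$$
\frac12\frac d{dt}\mathcal W^2(\mu_t,\nu)\le\Phi(\nu)-\Phi(\mu_t)+\frac c2\mathcal W^2(\mu_t,\nu),
\qquad
\frac d{dt}\Phi(\mu_t)=-\int|v_t|^2\mu_t .\tag{2.4}
$$

**(G2)** [1, Theorem 10.4.6]. Where $\mathcal H$ has finite slope, $P(\mu)\in W^{1,1}$ and the minimal subgradient is $\xi[\mu]=\nabla P(\mu)/\mu\in L^2(\mu)$. In particular, for an optimal coupling $X\sim\mu$, $Y\sim\nu$,
$$\mathbb E\,\xi[\mu](X)\cdot(Y-X)\le\mathcal H(\nu)-\mathcal H(\mu).$$

**(G3)** [1, §8.4], [10, Lemma 3.2]. Let two absolutely continuous curves of densities solve continuity equations with $L^2$ velocities $v$ and $w$. For almost every $t$, the derivative of half their squared distance is $\mathbb E\,(v(X)-w(Y))\cdot(X-Y)$, where $(X,Y)$ is their optimal coupling.

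By the solution $\rho$ of (1.1) we mean the gradient flow of $E$. Its velocity is $-\xi[\rho]-b[\rho]$. We denote the flow of $\mathcal H$ by $S_t$. The flow of $\operatorname{Ent}$ is $e^{t\Delta}$.

Since $f$ is $C^1$ with $f'>0$, subgradients of $f(\operatorname{Ent})$ are those of $\operatorname{Ent}$ multiplied by $f'(\operatorname{Ent})$. The flow $\bar\rho$ of $\bar E$ starting from $\rho_0$ therefore solves
$$
\partial_t\bar\rho=\theta(t)\Delta\bar\rho+\nabla\cdot(\bar\rho\,b[\bar\rho]),
\qquad
\theta(t)=\Theta\big(e^{\operatorname{Ent}\bar\rho(t)}\big).\tag{2.5}
$$
Equations with such a global diffusivity appear in the physics literature on generalized entropies [12].

We record some a priori bounds. Let $Q$ be the uniform measure on $[0,1]^d$, so that $\mathcal H(Q)=\operatorname{Ent}Q=0$. Taking $\nu=Q$ in (2.4) and using (2.2)–(2.3), we find that each of the four flows satisfies
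$$
d+\mathcal W^2(\mu_t,Q)\le e^{Ct}\big(d+\mathcal W^2(\mu_0,Q)\big).\tag{2.6}
$$
Thus second moments remain $O(d)$ on $[0,T]$. Integrating the same inequality, and using that $E(\rho(t))$ is nonincreasing, gives
$$
-Cd\le E(\rho(t))\le Cd/t\qquad(0<t\le T).\tag{2.7}
$$
Finally, with $b=b[\rho]$, the chain rule and integration by parts give
$$
\frac d{dt}M_2(\rho)=2d\int P(\rho)-2\int\rho\,x\cdot b,
\qquad
\frac d{dt}\mathcal V(\rho)=\int P(\rho)\,\nabla\cdot b-\int\rho|b|^2 .\tag{2.8}
$$
The integrations are justified because $P(\rho)$ and $(1+|x|)|\nabla P(\rho)|$ are integrable. For $S_t$, the last term of each identity is absent. For $\bar\rho$, replace $P(\rho)$ by $\theta\bar\rho$.

## 3. Theoretical Foundations

### 3.1. A single temperature

For fixed $m>1$, the energies $\mathcal H(\nu)$ and $f(\operatorname{Ent}\nu)$ can differ by an amount exponential in $d$, even when $\nu$ is Gaussian. So the two flows cannot be compared by subtracting their energies. The following refinement of (G2) avoids $\mathcal H(\nu)$ altogether.

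**Lemma 3.1.** *Let $\mathcal H$ have finite slope at $\rho$, and let $\xi=\xi[\rho]$. Let $\nu\in\mathcal P_2$ have bounded density, and let $X\sim\nu$, $Y\sim\rho$ be optimally coupled. Then*
$$
\mathbb E\,\xi(Y)\cdot(X-Y)\le f(\operatorname{Ent}\nu)-\mathcal H(\rho)
+\Big(1+\frac{\|\xi\|_{L^2(\rho)}}{\sqrt d}\Big)\sqrt{\operatorname{Var}_\nu(\log\nu)} .
$$

The last factor measures concentration of information, in the sense of [4]. We control it using the next lemma.

**Lemma 3.2.** *If $C_P(\rho_0)\le B$ and $\operatorname{Ent}\rho_0<\infty$, then*
$$
\sup_{t\le T}C_P(\bar\rho(t))\le C,\qquad
\int_0^T\theta\,I(\bar\rho)\,dt\le\operatorname{Ent}\rho_0+Cd .
$$

**Theorem 3.3 (Effective equation).** *Let Assumption 2.1 hold and let $C_P(\rho_0)\le B$.*

1. *If $\mathcal H(\rho_0)\le Bd$, then*
$$\sup_{t\le T}\mathcal W^2(\rho(t),\bar\rho(t))\le Cd^{2/3}.$$
2. *If in addition $\nabla^2V\ge B^{-1}\mathrm{Id}$ and $W$ is convex, the constant is independent of $T$.*
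3. *If $\Theta(r)=r^{m-1}$ with $1<m\le B+1$, the bound $C(d\log d)^{2/3}$ holds on $[0,T]$ with no assumption on $\mathcal H(\rho_0)$.*

The energy hypothesis holds whenever $\rho_0\le1$. The proofs are in Appendix A.

### 3.2. Separating transport from diffusion

Convergence of splitting schemes for Wasserstein gradient flows was proved by Clément and Maas [8]. We need a rate that is explicit in $d$ and does not involve the initial energy.

**Lemma 3.4.** *Under Assumption 2.1, let $\mu_0=\rho_0$ and $\mu_{k+1}=S_h\big((\mathrm{id}-h\,b[\mu_k])_\#\mu_k\big)$. Then, for $kh\le T$,*
$$
M_2(\mu_k)\le Cd,\qquad \mathcal W^2(\mu_k,\rho(kh))\le Chd .
$$

## 4. Particle Discretization and Algorithm

### 4.1. The algorithm

For general data, different parts of the mass need different temperatures (Example 6.4). We therefore give each particle $X$ its own reference measure $\gamma$. Every operation applied to $X$ is applied to the whole of $\gamma$. The value $\gamma(X)$ determines how long the particle waits before its next Gaussian jump.

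Fix an integer $K$, and set $h=T/K$ and $\tau=d^{-4}$. Let $\sigma_k$ be the law of $X$ after $k$ steps. In the exact version of the method, $b_k=b[\sigma_k]$.

**Algorithm 1.** Draw $X\sim\rho_0$ and set $\gamma=\rho_0$. For $k=0,\dots,K-1$:

1. *Transport.* With $F_k=\mathrm{id}-hb_k$, set $X\leftarrow F_k(X)$ and $\gamma\leftarrow(F_k)_\#\gamma$. Reset the clock to $s=0$.
2. *Diffusion.* While $s<h$:
   - draw a fresh standard Gaussian vector $\zeta$;
   - set $X\leftarrow X+\sqrt{2\tau}\,\zeta$ and $\gamma\leftarrow e^{\tau\Delta}\gamma$;
   - record $z=\log\gamma(X)$ and set $s\leftarrow s+\tau/\Theta(e^z)$.

Let $n_k$ be the number of jumps in step $k$. After the $j$-th jump of that step, the *history* of the particle is $\mathbf j=(n_0,\dots,n_{k-1},j)$, and $\gamma$ equals
$$
\gamma^{\mathbf j}=e^{j\tau\Delta}(F_k)_\#\cdots e^{n_0\tau\Delta}(F_0)_\#\rho_0 .\tag{4.1}
$$
This is the splitting scheme for a linear Fokker–Planck equation whose diffusivity is constant in space. In general, $\gamma$ is neither the law of $X$ nor its law conditional on the history.

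### 4.2. Inexact densities and forces

We allow two kinds of error.

- The recorded value may be any random number with $|z-\log\gamma(X)|\le\kappa$, provided each $\zeta$ is independent of everything generated before it.
- The fields $b_k$ may be any deterministic $C^1$ fields with Lipschitz constant at most $2B$. We then put
$$\beta_k=\|b_k-b[\sigma_k]\|_{L^2(\sigma_k)},\qquad \beta^2=h\sum_{k<K}\beta_k^2 .$$

## 5. Error Analysis

We first state the main result.

**Theorem 5.1 (Reduction to linear diffusion).** *Let Assumption 2.1 hold, and suppose that $4BT\le K\le d/\log d$ and $0\le\kappa\le d$. Then Algorithm 1 makes at most $Cd^4$ jumps, and*
$$
\max_{0\le k\le K}\mathcal W^2\big(\sigma_k,\rho(kh)\big)
\le C\Big(\frac dK+K\log d+\kappa+\beta^2\Big).\tag{5.1}
$$
*In particular, for large $d$, the choice $K=\lceil\sqrt{d/\log d}\,\rceil$ with $\kappa+\beta^2\le2\sqrt d$ gives*
$$
\max_{0\le k\le K}\frac{\mathcal W(\sigma_k,\rho(kh))}{\sqrt d}\le C\Big(\frac{\log d}{d}\Big)^{1/4}.\tag{5.2}
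$$

**Remark 5.2 (Scope).** The datum may be singular, and no regularity or positivity of $\rho$ is assumed. The four terms in (5.1) come from splitting, linearization, density evaluation and force evaluation, in that order. The theorem does not assert that the linear densities (4.1) are cheap to evaluate for every $V$ and $\rho_0$. Section 6 gives cases in which they are.

The proof uses three lemmas, all under the hypotheses of the theorem. Fix a step $k$. For $0\le s\le h$, let $X(s)$ be the position after the transport and after all jumps made at clock values less than $s$. Let $\sigma(s)$ be its law, so that $\sigma(0)=(F_k)_\#\sigma_k$ and $\sigma(h)=\sigma_{k+1}$. Let $z(s)$ be the value recorded at the last of these jumps, with $z(0)=0$.

**Lemma 5.3 (Histories).**

1. *The total number of jumps is at most a deterministic integer $J$ with $2\le J\le Cd^4$. Every recorded value is at most $Cd\log d$.*
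2. *$M_2(\sigma(s))\le C\big(d+h\sum_{i\le k}\beta_i^2\big)$.*
3. *For $s>0$, let $\sigma^{\mathbf j}(s)$ be the law of $X(s)$ restricted to the event that its history is $\mathbf j$. Then $\sigma^{\mathbf j}(s)\le\gamma^{\mathbf j}$. At most $J^K$ histories occur in step $k$.*

Paying for an adaptive choice by the logarithm of the number of its outcomes is a familiar device in adaptive data analysis [11]. Here that cost is absorbed by a dilation. Set
$$
L=K\log J+\kappa,\qquad \lambda=e^{L/d},
$$
and let $\hat\sigma(s)$ be the law of $\lambda X(s)$. Since $L\le C(K\log d+\kappa)\le Cd$, we have
$$
\lambda\le C,\qquad \lambda^2-1\le CL/d,\qquad (\lambda-1)\sqrt d\le C\sqrt L .\tag{5.3}
$$
If $\beta^2>d$, then (5.1) follows from the second-moment bounds. From now on we assume $\beta^2\le d$.

The key step is that the dilated law satisfies the variational inequality (2.4) of the nonlinear diffusion, up to a small error.

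**Lemma 5.4 (Approximate variational inequality).** *Let $0\le s\le s'\le h$, and let $n$ be the number of jumps made at clock values in $[s,s')$. For every $\nu\in\mathcal P_2$ with $\mathcal H(\nu)<\infty$,*
$$
\begin{aligned}
\frac{\mathcal W^2(\hat\sigma(s'),\nu)-\mathcal W^2(\hat\sigma(s),\nu)}{2\lambda^2}
\le{}&\int_s^{s'}\big(\mathcal H(\nu)-\mathcal H(\hat\sigma(r))\big)\,dr+3L\tau\,\mathbb En\\
&+C\tau\Big(d\log d+\int\nu|\log\nu|\Big).
\end{aligned}
$$

**Lemma 5.5 (One diffusion step).** *For every $\mu\in\mathcal P_2$ with $M_2(\mu)\le Cd$,*
$$
\mathcal W^2\big(\hat\sigma(h),S_{\lambda^2h}\mu\big)\le\mathcal W^2(\hat\sigma(0),\mu)+CL\tau\,\mathbb En_k+C .
$$

**Proof of Theorem 5.1.** Let $\mu_k$ be the scheme of Lemma 3.4 with step $\lambda^2h$. Its final time $\lambda^2T$ is bounded by (5.3). Couple $X\sim\sigma_k$ and $Y\sim\mu_k$ so as to minimize $e_k=\|\lambda X-Y\|$. Then $e_0^2\le(\lambda-1)^2Bd\le CL$.

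After the transport step, the difference $\lambda X-Y$ becomes
$$
\lambda X-Y-h\lambda\big(b_k(X)-\lambda b[\mu_k](Y)\big).
$$
By (2.3) and (5.3),
$$
\|b_k(X)-\lambda b[\mu_k](Y)\|\le\beta_k+3B\|X-Y\|+C(\lambda-1)\sqrt d\le\beta_k+C(e_k+\sqrt L).
$$
Applying Lemma 5.5 to the diffusion step gives
$$
e_{k+1}^2\le(1+Ch)e_k^2+Ch(\beta_k^2+L)+CL\tau\,\mathbb En_k+C .
$$
We have $\tau\sum_kn_k\le\tau J\le C$ and $K\le CL$. Grönwall's inequality therefore yields $e_k^2\le C(L+\beta^2)$. Removing the dilation by (5.3) and using Lemma 3.4, we obtain
$$
\mathcal W^2\big(\sigma_k,\rho(\lambda^2kh)\big)\le C(L+\beta^2+hd).
$$

It remains to correct the time. For $0<t\le T$, the energy identity, the Cauchy–Schwarz inequality and (2.7) give
$$
\mathcal W^2(\rho(t),\rho(\lambda^2t))\le(\lambda^2-1)\,t\,\big[E(\rho(t))-E(\rho(\lambda^2t))\big]\le C(\lambda^2-1)d\le CL .
$$
This proves (5.1). ∎

**Remark 5.6 (Interaction force).** With $b_0,\dots,b_{k-1}$ frozen, make $N$ fresh independent runs of the first $k$ steps, with outputs $X^1,\dots,X^N$. Set
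$$b_k=\nabla V+\frac1N\sum_{i=1}^N\nabla W(\cdot-X^i).$$
Then $\mathbb E\beta_k^2\le B^2\,\mathbb EM_2(\sigma_k)/N$. Lemma 5.3(2) and Grönwall's inequality give $\mathbb E\beta^2\le Cd/N$. Theorem 5.1 applies conditionally on the fields, so $N\ge\sqrt d$ preserves (5.2) in mean square.

## 6. Examples and Results

**Example 6.1 (A closed one-dimensional equation).** Let $V(x)=\sum_iv(x_i)$ and $W(x)=\sum_iw(x_i)$, where $v,w\in C^2(\mathbb R)$ have bounded second derivatives and $w$ is even. Let $\rho_0=p_0^{\otimes d}$, where $p_0\le1$ and $C_P(p_0)<\infty$. Poincaré inequalities tensorize, so Theorem 3.3 applies with $B$ independent of $d$.

By uniqueness, $\rho$ and $\bar\rho$ are symmetric in the coordinates. The drift in (2.5) then acts separately and identically on each coordinate. Hence $\bar\rho=p^{\otimes d}$, where
$$
\partial_tp=\Theta\big(e^{d\int p\log p}\big)\,\partial_x^2p+\partial_x\big(p\,(v'+w'*p)\big).\tag{6.1}
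$$
Symmetrizing an optimal coupling shows that the marginal $\rho^{(n)}$ of any $n$ coordinates satisfies
$$
\sup_{t\le T}\mathcal W^2\big(\rho^{(n)}(t),p(t)^{\otimes n}\big)\le Cn\,d^{-1/3}.
$$
Thus the coordinates are asymptotically independent, although the nonlinear diffusion couples all of them. For $m=1+a/d$ with $a>0$, the diffusivity in (6.1) is $\exp(a\int p\log p)$, so the equation does not depend on $d$. In particular, (6.1) supplies reference solutions for porous-medium versions of the Ornstein–Uhlenbeck tests in [13].

**Example 6.2 (Convex bodies).** Let $V$ and $W$ be quadratic and satisfy Assumption 2.1. Their Hessians may be indefinite and need not commute. Let $\rho_0$ be uniform on a convex body $\mathcal K$, given by a membership oracle, with
$$\{|x|\le1/d\}\subset\mathcal K\subset\{|x|^2\le Bd\}.$$

The jumps preserve the mean $\bar x_k$ of the particle. Hence $\bar x_{k+1}=\bar x_k-h\nabla V(\bar x_k)$, and $b[\sigma_k]=\nabla V+\nabla W(\cdot-\bar x_k)$ is known exactly. The maps $F_k$ are affine. So $\gamma(X)$ is the average over $\mathcal K$ of an explicit Gaussian function, with covariance at least $2\tau\,\mathrm{Id}$.

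We use the following results [2, 14]. The uniform measure on $\mathcal K$ can be sampled within total variation $\delta$. A log-concave function with $\Lambda$-Lipschitz logarithm can be integrated over $\mathcal K$ within a factor $2$, with probability $1-\delta$. Both tasks take a number of operations polynomial in $d$, $\Lambda$ and $1/\delta$.

In our case $|X|$, and hence $\Lambda$, stays polynomially bounded outside an event of probability $\delta$. Take $\kappa=\log4$ and a union bound over the $Cd^4$ evaluations. For large $d$, this gives an algorithm of cost polynomial in $d$ and $1/\delta$ whose output law is within total variation $\delta$ of a measure satisfying (5.2).

**Example 6.3 (Nonlinear chains).** Let $W=0$, let $\rho_0$ be a product measure with second moment $O(d)$, and let $V=\sum_{i<d}v_i(x_i,x_{i+1})$. Assume that the $v_i$ are $C^2$ with uniformly bounded first and second derivatives.

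Define $b_k$ by deleting every $n$-th term from $V$. Then $\beta^2\le Cd/n$, and each density (4.1) is a product over blocks of at most $n$ coordinates. By (5.1), linear problems in dimension $n$ determine the nonlinear solution with error per coordinate
$$C\big((\log d/d)^{1/4}+n^{-1/2}\big).$$
No smallness of the coupling is needed.

**Example 6.4 (One temperature does not suffice in general).** Take $\Theta(r)=r$, $V=|x|^2/2$, $W=0$, $T=3$ and
$$
\rho_0=\tfrac12N(0,\mathrm{Id})+\tfrac12N(0,e^{16}\mathrm{Id}).
$$
Then $\rho_0\le1$, and convexity of the entropy gives $\operatorname{Ent}\rho_0\le-4d$. By (A.2) below, $\operatorname{Ent}\bar\rho\le-d$ on $[0,3]$, so $\theta\le e^{-d}$. Consequently $\bar\rho(3)$ gives mass at least $\frac12-o(1)$ to the centered ball of radius $2e^{-3}\sqrt d$.

The ball of radius $3e^{-3}\sqrt d$ has volume at most $(18\pi e^{-5})^{d/2}\le2^{-d/2}$. Since $\int\rho(3)^2=1+\mathcal H(\rho(3))\le Cd$, this larger ball has vanishing mass under $\rho(3)$. Hence $\mathcal W(\rho(3),\bar\rho(3))\ge c\sqrt d$ for some $c>0$ and all large $d$.

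So the Poincaré hypothesis cannot be dropped from Theorem 3.3. Theorem 5.1 still applies to this datum.

**Example 6.5 (Samples do not suffice).** Take $\Theta(r)=r$, $V=W=0$ and $T=1$. At time one, the Barenblatt solution of mass $1/n$ is proportional to $(r_n^2-|x|^2)_+$, where $r_n=r_1n^{-1/(d+2)}$ and $r_1\asymp\sqrt d$.

By a volume argument, the ball of radius $8r_1$ contains a $2r_1$-separated set $\mathcal C$ of $4^d$ points. Let $\rho_0$ be uniform either on $\mathcal C$ or on a random subset of $2^d$ points. In both cases the solution is a sum of disjoint Barenblatt profiles. Under $\rho(1)$, the quantity $\operatorname{dist}(x,\mathcal C)/r_1$ concentrates at $1/4$ in the first case and at $1/2$ in the second.

The laws of $N$ samples of $\rho_0$ in the two cases agree conditionally on there being no repetition. Their total variation distance is therefore at most $N^22^{-d}$. So an algorithm that accesses $\rho_0$ only through at most $2^{d/4}$ samples cannot have error $o(\sqrt d)$ for all these data. For the heat equation, one sample of $\rho_0$ gives an exact sample of the solution.

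## 7. Conclusion and Outlook

Under Assumption 2.1, nonlinear diffusion in high dimension acts like linear diffusion with a temperature selected by feedback. For data with a Poincaré inequality and controlled energy, the feedback involves one number, the entropy. For general data, it involves one linear evolution for each particle. In both cases, solvers for linear diffusion apply to the nonlinear problem, with an additional error per coordinate that vanishes as $d\to\infty$.

Several questions remain open. We do not know the optimal exponents in Theorems 3.3 and 5.1, and we have not optimized the number $d^4$ of jumps. Our proofs do not cover the no-flux problem on a bounded domain considered in [13], singular interaction kernels, or fast diffusion.

## Appendix A. Technical Proofs

### Proof of Lemma 3.1

**Step 1: A pointwise form of displacement convexity.** Let $\rho_\varepsilon$ be the law of $Y_\varepsilon=(1-\varepsilon)Y+\varepsilon X$. McCann's change of variables formula [16] and the concavity of $\log\det$ give
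$$\rho_\varepsilon(Y_\varepsilon)\le\rho(Y)^{1-\varepsilon}\nu(X)^\varepsilon\quad\text{almost surely}.$$
Put $u=\log\rho(Y)$ and $y=\log\nu(X)$. By (G2) and the monotonicity of $f$,
$$
\mathbb E\,\xi(Y)\cdot(X-Y)\le\frac{\mathcal H(\rho_\varepsilon)-\mathcal H(\rho)}\varepsilon
\le\mathbb E\,\frac{f(u+\varepsilon(y-u))-f(u)}\varepsilon .
$$
The last quotient is integrable at $\varepsilon=1$ and decreases to $f'(u)(y-u)$ as $\varepsilon\downarrow0$. With $\bar y=\mathbb Ey=\operatorname{Ent}\nu$, convexity gives
$$
f'(u)(y-u)\le f(\bar y)-f(u)+\Theta(\rho(Y))(y-\bar y).
$$
By the Cauchy–Schwarz inequality, it remains to prove
$$
\|\Theta(\rho)\|_{L^2(\rho)}\le1+\|\xi\|_{L^2(\rho)}/\sqrt d .\tag{A.1}
$$
This is a dimension-explicit form of an estimate in [10, Proposition 3.5].

**Step 2: Proof of (A.1).** Let $w=\sqrt\rho\,\Theta(\rho)=P(\rho)/\sqrt\rho$. It is an increasing function of $P(\rho)$, with derivative at most $\rho^{-1/2}$. Hence $\varphi=\min\{(w-1)_+,n\}$ satisfies $\|\nabla\varphi\|_{L^2}\le\|\xi\|_{L^2(\rho)}$. It vanishes outside $\{\rho>1\}$, which has volume at most one.

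The ball of volume one has radius at most $\sqrt d/2$. By the isoperimetric inequality, every set of volume $a\le1$ therefore has perimeter at least $2\sqrt d\,a$. The coarea formula gives
$$
\int\varphi^2\le\frac1{2\sqrt d}\int|\nabla(\varphi^2)|\le\frac1{\sqrt d}\|\varphi\|_{L^2}\|\nabla\varphi\|_{L^2}.
$$
Let $n\to\infty$ and use $w\le\sqrt\rho+(w-1)_+$. ∎

### Proof of Lemma 3.2

The first identity in (2.8) and the bound (2.6) give $\int_0^T\theta\le C$.

Regard $\theta(t)$ and $b_t=b[\bar\rho(t)]$ as given coefficients. By the superposition principle [19], $\bar\rho$ is the law of the solution of $dX=-b_t(X)\,dt+\sqrt{2\theta(t)}\,dZ$. Suppose that $\nabla b_t\ge\alpha\,\mathrm{Id}$, which always holds with $\alpha=-2B$.

A $\Lambda$-Lipschitz map multiplies the Poincaré constant by at most $\Lambda^2$, and convolution with $g_s$ increases it by at most $2s$. Applying this to the Euler scheme and passing to the limit gives
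$$
C_P(\bar\rho(t))\le e^{-2\alpha t}C_P(\rho_0)+2\int_0^te^{-2\alpha(t-r)}\theta(r)\,dr\le C .
$$

Next, subtract the identity for $\mathcal V$ in (2.8) from the energy identity for $\bar E$, and divide by $\theta>0$. This yields
$$
\frac d{dt}\operatorname{Ent}\bar\rho=-\theta I(\bar\rho)+\int\bar\rho\,\nabla\cdot b_t .\tag{A.2}
$$
The last term is at most $2Bd$. Integrate in time and use (2.2). ∎

### Proof of Theorem 3.3

**Step 1: Smoothing.** Fix $s\in(0,1]$ and let $\nu(t)=e^{s\Delta}\bar\rho(t)$. It is the law of $X=X^0+\sqrt{2s}\,\zeta$, where $X^0\sim\bar\rho(t)$ and $\zeta$ is an independent standard Gaussian vector. The curve $\nu$ has velocity $-\theta\nabla\log\nu-\tilde b$, where
$$\tilde b(X)=\mathbb E\big[b[\bar\rho](X^0)\mid X\big].$$
By (2.3), $\|\tilde b-b[\nu]\|_{L^2(\nu)}\le3B\sqrt{2ds}$.

Convolution decreases Fisher information, so $I(\nu)\le I(g_s)=d/(2s)$. Lemma 3.2 and de Bruijn's identity now give
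$$
\operatorname{Var}_\nu(\log\nu)\le C_P(\nu)I(\nu)\le\frac{Cd}s,
\qquad
0\le\operatorname{Ent}\bar\rho-\operatorname{Ent}\nu\le sI(\bar\rho).\tag{A.3}
$$

**Step 2: A differential inequality.** Let $D=\frac12\mathcal W^2(\nu,\rho)$ and $\xi=\xi[\rho]$. Couple $X\sim\nu$ and $Y\sim\rho$ optimally. By (G3),
$$
D'=\mathbb E\,\xi(Y)\cdot(X-Y)+\theta\,\mathbb E\,\nabla\log\nu(X)\cdot(Y-X)+\mathbb E\,\big(b[\rho](Y)-\tilde b(X)\big)\cdot(X-Y).
$$
We bound the first term by Lemma 3.1. The second is at most $\theta(\operatorname{Ent}\rho-\operatorname{Ent}\nu)$, by (G2) for the entropy. The third is at most $CD+Cds$.

Since $\theta=f'(\operatorname{Ent}\bar\rho)$, inequality (2.2) and the convexity of $f$ give
$$
\mathcal H(\rho)\ge f(\operatorname{Ent}\rho)\ge f(\operatorname{Ent}\bar\rho)+\theta(\operatorname{Ent}\rho-\operatorname{Ent}\bar\rho).
$$
Combining this with (A.3), we get
$$
f(\operatorname{Ent}\nu)-\mathcal H(\rho)+\theta(\operatorname{Ent}\rho-\operatorname{Ent}\nu)\le s\,\theta I(\bar\rho).
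$$
Therefore
$$
D'\le CD+Cds+s\,\theta I(\bar\rho)+C\sqrt{\frac ds}\Big(1+\frac{\|\xi\|_{L^2(\rho)}}{\sqrt d}\Big),
\qquad D(0)\le ds .\tag{A.4}
$$

**Step 3: Part (1).** Since $E(\rho_0)\le Cd$, the energy identity and (2.3) give $\int_0^T\|\xi\|^2_{L^2(\rho)}dt\le Cd$. Lemma 3.2 gives $\int_0^T\theta I(\bar\rho)\,dt\le Cd$. Hence $D\le C(ds+\sqrt{d/s})$. Since $\mathcal W^2(\nu,\bar\rho)\le2ds$, the choice $s=d^{-1/3}$ proves the claim.

**Step 4: Part (2).** In this step, constants depend only on $B$. We have $W\ge0$ and $V\ge|x|^2/(4B)-Cd$. Comparison with a Gaussian gives $\operatorname{Ent}\mu\ge-M_2(\mu)/(8B)-Cd$. Hence
$$E\ge\bar E\ge M_2/(8B)-Cd .$$
Along both flows, the second moment, the energy and the entropy are therefore $O(d)$ in absolute value for all time.

It follows from (2.8), (A.2) and the energy identity that the integrals of $\theta$, $\theta I(\bar\rho)/d$ and $\|\xi\|^2_{L^2(\rho)}/d$ over any unit time interval are at most $C$. In the proof of Lemma 3.2 we may take $\alpha=1/B$, so $C_P(\bar\rho(t))\le C$ for all $t$.

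Finally, convexity gives $\mathbb E\,(b[\nu](X)-b[\rho](Y))\cdot(X-Y)\ge2D/B$. Thus (A.4) holds with $-D/B$ in place of $CD$, and Grönwall's inequality gives the uniform bound.

**Step 5: Part (3).** Replace $\rho_0$ by $e^{\Delta/d}\rho_0$. By (G1), this moves both flows by at most $C$. It increases $B$ by at most $2$ and ensures $\rho_0\le d^d$. Lemma 3.2 then gives $\int_0^T\theta I(\bar\rho)\,dt\le Cd\log d$.

Let
$$A(t)=\int\rho^m=1+(m-1)\mathcal H(\rho),\qquad R(t)=\frac1{m-1}\log\frac{1+A(t)}2 .$$
By (2.8), $\int_0^TA\le C$. We have $R(0)\le d\log d$. By Jensen's inequality,
$$R\ge\frac{\log A}{2(m-1)}\ge\frac12\operatorname{Ent}\rho\ge-Cd .$$
Moreover,
$$
(1+A)R'=\frac d{dt}\mathcal H(\rho)=-\int\rho\,\xi\cdot(\xi+b[\rho])\le-\frac12\|\xi\|_{L^2(\rho)}^2+Cd .
$$
Hence $\int_0^T\|\xi\|^2_{L^2(\rho)}/(1+A)\,dt\le Cd\log d$. The Cauchy–Schwarz inequality gives $\int_0^T\|\xi\|_{L^2(\rho)}dt\le C\sqrt{d\log d}$.

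Now (A.4) yields $D\le C\big(sd\log d+\sqrt{d\log d/s}\big)$. Take $s=(d\log d)^{-1/3}$. ∎

### Proof of Lemma 3.4

Let $t_k=kh$. Set $\mu(0)=\rho_0$ and
$$\mu(t)=S_{t-t_k}\big((\mathrm{id}-h\,b[\mu_k])_\#\mu_k\big)\qquad(t_k<t\le t_{k+1}).$$
By (2.3), a transport step multiplies $d+\mathcal W^2(\cdot,Q)$ by at most $1+Ch$. Together with (2.6), this gives $M_2(\mu(t))\le Cd$. It therefore suffices to treat small $h$.

**Step 1: Bounded variation.** Let $\phi(t)=\mathcal V(\mu(t))-\mathcal V(\rho(t))$. Since $P\ge0$ and $|\nabla\cdot b|\le2Bd$, the identities (2.8) give
$$
\Big|\frac d{dt}\mathcal V(\rho)\Big|\le B\frac d{dt}M_2(\rho)+Cd .
$$
The same holds for $\mu$ between transport steps. Each transport step changes $\mathcal V(\mu)$ and $M_2(\mu)$ by at most $Chd$. Hence $\sup|\phi|$ and the total variation of $\phi$ are at most $Cd$. Consequently,
$$
\Big|\int_0^t\phi-h\sum_{i\le k}\phi(t_i)\Big|\le Chd\qquad(t_k<t\le t_{k+1}).\tag{A.5}
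$$

**Step 2: Comparison.** Let $D=\frac12\mathcal W^2(\mu,\rho)$, with optimal coupling $X\sim\mu$, $Y\sim\rho$. Between transport steps, (G2) shows that the two diffusion terms in (G3) have nonpositive sum. By (2.3),
$$
D'\le\mathbb E\,b[\rho](Y)\cdot(X-Y)\le\phi+CD .
$$
At a transport step, again by (2.3),
$$
D(t_k+)\le\tfrac12\|X-h\,b[\mu_k](X)-Y\|^2\le(1+Ch)D(t_k)-h\phi(t_k)+Ch^2d .
$$
Add these inequalities and use (A.5). The numbers $D_k^*=\sup_{t\le t_k}D(t)$ then satisfy
$$D^*_{k+1}\le Chd+Ch\sum_{i\le k+1}D_i^* .$$
For small $h$, the discrete Grönwall inequality gives $D_k^*\le Chd$. ∎

### Proof of Lemma 5.3

(1) Let $a=2Bh\le\frac12$. The map $F_k$ is a diffeomorphism with Lipschitz constant at most $1+a$ and Jacobian at least $(1-a)^d$. Hence
$$
(F_k)_\#\big(g_r(\cdot-y)\big)\le\Big(\frac{1+a}{1-a}\Big)^dg_{(1+a)^2r}(\cdot-F_k(y)),
$$
and the prefactor is at most $e^{3ad}$.

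By induction, after a total of $j\ge1$ jumps, $\gamma$ is at most $e^{6BTd}$ times the convolution of a probability measure with some $g_r$, where $r\ge j\tau$. The recorded value thus satisfies
$$
z\le(6BT+1)d-\frac d2\log(4\pi j\tau)\le Cd\log d .
$$
Once $j\tau\ge C_0:=e^{12BT+2}$, we have $z\le0$, so each jump advances the clock by at least $\tau$. Each step contains at most $h/\tau+1$ such jumps. The total number of jumps is at most $(C_0+T)/\tau+K\le Cd^4$.

(2) By (2.3), transport step $i$ increases the second moment $M_2$ by at most $Ch(M_2+d+\beta_i^2)$. By optional stopping, the jumps add $2d\tau$ times their expected number, which is at most $Cd$ in total. Apply Grönwall's inequality.

(3) Consider the law of the position on reaching the history $\mathbf j$, restricted to the event that $\mathbf j$ is reached. It is at most $\gamma^{\mathbf j}$, by induction. Indeed, restricting to the event that the loop continues, or that it stops, can only decrease a measure, while $(F_k)_\#$ and $e^{\tau\Delta}$ preserve order. A further restriction gives $\sigma^{\mathbf j}(s)\le\gamma^{\mathbf j}$. The histories in step $k$ belong to $\{1,\dots,J\}^{k+1}$. ∎

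### Proof of Lemma 5.4

**Step 1: Energy of the dilated law.** Fix $r>0$ and write $\sigma=\sigma(r)=\sum_{\mathbf j}\sigma^{\mathbf j}$, adding zero terms so that there are exactly $J^K$. Recall that $\lambda^d=e^L=J^Ke^\kappa$. Convexity of $H$ gives
$$
\mathcal H(\hat\sigma(r))=e^L\int H(e^{-L}\sigma)
\le e^\kappa\sum_{\mathbf j}\int H(e^{-\kappa}\sigma^{\mathbf j})
=\sum_{\mathbf j}\int\sigma^{\mathbf j}f(\log\sigma^{\mathbf j}-\kappa).
$$
Since $\sigma^{\mathbf j}\le\gamma^{\mathbf j}$ and $\log\gamma(X)-\kappa\le z$, it follows that
$$
\mathcal H(\hat\sigma(r))\le\mathbb Ef(z(r)).\tag{A.6}
$$

The same domination gives $\mathbb E\big[e^{-\pi|X(r)|^2}/\gamma(X(r))\big]\le J^K$. Applying (2.1) to $J^K\gamma(X(r))$, we find
$$\mathbb E\,z(r)_-\le\pi M_2(\sigma(r))+L+1 .$$
Together with Lemma 5.3(1), this yields
$$
\mathbb E|z(r)|\le Cd\log d .\tag{A.7}
$$

**Step 2: One jump at a time.** Let $\check\nu$ be the image of $\nu$ under $x\mapsto x/\lambda$, so that $\mathcal W(\hat\sigma,\nu)=\lambda\mathcal W(\sigma,\check\nu)$.

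For $0\le i\le J$, let $X^{(i)}$ be the position after the first $\min\{i,n\}$ jumps in $[s,s')$, and let $\omega_i$ be its law. Thus $\omega_0=\sigma(s)$ and $\omega_J=\sigma(s')$. For $i\ge1$, put $A_i=\{n\ge i\}$ and $\alpha_i=\mathbb P(A_i)$. On $A_i$, let $z^{(i)}$ be the value recorded at the $i$-th of these jumps.

Let $q_i$ and $p_i$ be the laws of $X^{(i-1)}$ and $X^{(i)}$ restricted to $A_i$. Whether a jump occurs is decided before its Gaussian vector is drawn. Therefore
$$
p_i=e^{\tau\Delta}q_i,\qquad \omega_i=\omega_{i-1}-q_i+p_i .
$$
An optimal plan from $\omega_{i-1}$ to $\check\nu$ sends $q_i$ to some $\nu_i\le\check\nu$ of mass $\alpha_i$. Keep the rest of that plan, and apply (2.4) for the heat flow to the pair $(q_i,\nu_i)$. This gives
$$
\tfrac12\mathcal W^2(\omega_i,\check\nu)-\tfrac12\mathcal W^2(\omega_{i-1},\check\nu)\le\tau(\operatorname{Ent}\nu_i-\operatorname{Ent}p_i).\tag{A.8}
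$$

**Step 3: The two entropies.** Enlarge the probability space to carry a variable $y$ that has the law of $\log\nu$ under $\nu$ and is comonotone with $n$. Then $A_i$ maximizes $\mathbb E[y;A]$ among events $A$ of probability $\alpha_i$. Since $\nu_i\le\check\nu$, and $\log\check\nu$ under $\check\nu$ has the law of $y+L$,
$$
\operatorname{Ent}\nu_i\le\int\nu_i\log\check\nu\le\mathbb E[y;A_i]+\alpha_iL .
$$

Let $\Gamma=\sum_{\mathbf j}\gamma^{\mathbf j}$, summed over the histories of step $k$. Then $\int\Gamma\le J^K$, and $\log\Gamma(X^{(i)})\ge z^{(i)}-\kappa$ on $A_i$. Jensen's inequality gives
$$
\operatorname{Ent}p_i\ge\int p_i\log\Gamma+\alpha_i\log\frac{\alpha_i}{J^K}
\ge\mathbb E[z^{(i)};A_i]-\alpha_iL+\alpha_i\log\alpha_i .
$$

Now sum (A.8) over $1\le i\le J$. Using $\sum_i\alpha_i=\mathbb En$ and $-\alpha\log\alpha\le\alpha\log J+1/J$, we see that the left side of the lemma is at most
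$$
\tau\,\mathbb E\sum_{i=1}^n\big(y-z^{(i)}\big)+3L\tau\,\mathbb En+\tau .\tag{A.9}
$$

**Step 4: From jumps to time.** A jump with recorded value $z$ is followed by a waiting interval of length $\tau/f'(z)$. Over that interval, the function $f'(z(r))(y-z(r))$ has integral exactly $\tau(y-z)$. Only the waiting intervals containing $s$ or $s'$ are incomplete. Hence, pathwise,
$$
\tau\sum_{i=1}^n\big(y-z^{(i)}\big)\le\int_s^{s'}f'(z(r))\big(y-z(r)\big)\,dr+\tau\big(2|y|+|z(s)|+|z(s')|\big).
$$
By convexity, the integrand is at most $f(y)-f(z(r))$. Take expectations, and use $\mathbb Ef(y)=\mathcal H(\nu)$ together with (A.6) and (A.7). Substitution into (A.9) proves the lemma. ∎

### Proof of Lemma 5.5

**Step 1: The comparison curve.** Let $\nu(s)=S_{\lambda^2s}e^{\tau\Delta}\mu$. By (G1), $\mathcal W(\nu(s),S_{\lambda^2s}\mu)\le\sqrt{2d\tau}$. All second moments are $O(d)$, so this replacement changes the squared distances in the lemma by at most $Cd\sqrt\tau\le C$. It thus suffices to compare $\hat\sigma$ with $\nu$.

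The function $G(s)=\mathcal H(\nu(s))$ is nonincreasing. Since $\nu(0)\le\tau^{-d/2}=d^{2d}$,
$$
-Cd\le G(s)\le f(2d\log d)\le d^{2(B+1)d}.
$$
By (2.2), $\operatorname{Ent}\nu(s)\le2d\log d$. Then (2.1) gives $\int\nu(s)|\log\nu(s)|\le Cd\log d$.

**Step 2: A geometric grid.** Set $a_0=0$ and $a_i=h(1+1/d)^{i-M}$ for $1\le i\le M$. Here $M\le Cd^2\log d$ is chosen so that $a_1\le h\,d^{-2(B+1)d}$. We claim that
$$
\sum_{i=0}^{M-1}(a_{i+1}-a_i)\big(G(a_i)-G(a_{i+1})\big)\le C .\tag{A.10}
$$
The term $i=0$ is bounded by the choice of $a_1$. For $i\ge1$ we have $a_{i+1}-a_i=a_i/d$, so the other terms sum to at most
$$
\frac1d\int_0^h\big(G(s)-G(h)\big)\,ds\le\frac{\mathcal W^2(\nu(0),\nu(h))}{2\lambda^2d}\le C .
$$
The first inequality here is (2.4) with test measure $\nu(h)$.

**Step 3: Advancing the curves alternately.** For $0\le i<M$, choose $c_i\in(a_i,a_{i+1})$ such that
$$
(a_{i+1}-a_i)\,\mathcal H(\hat\sigma(c_i))\le\int_{a_i}^{a_{i+1}}\mathcal H(\hat\sigma(r))\,dr .
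$$
Put $c_{-1}=0$ and $c_M=h$.

For $i=0,\dots,M$, first advance $\hat\sigma$ from $c_{i-1}$ to $c_i$ with $\nu(a_i)$ fixed, using Lemma 5.4. If $i<M$, then advance $\nu$ from $a_i$ to $a_{i+1}$ with $\hat\sigma(c_i)$ fixed. By (2.4), the second move increases $\mathcal W^2/(2\lambda^2)$ by at most
$$(a_{i+1}-a_i)\big(\mathcal H(\hat\sigma(c_i))-G(a_{i+1})\big).$$

Add all these inequalities. By the choice of the $c_i$, the terms containing $\mathcal H(\hat\sigma)$ have nonpositive sum. The terms containing $G$ sum to
$$
\sum_{i=0}^M(c_i-c_{i-1})G(a_i)-\sum_{i=0}^{M-1}(a_{i+1}-a_i)G(a_{i+1})
=\sum_{i=0}^{M-1}(c_i-a_i)\big(G(a_i)-G(a_{i+1})\big),
$$
which is at most $C$ by (A.10).

The jump counts add up to $n_k$. The remaining errors total at most $C(M+1)\tau d\log d\le C(\log d)^2/d\le C$. Therefore
$$
\frac{\mathcal W^2(\hat\sigma(h),\nu(h))-\mathcal W^2(\hat\sigma(0),\nu(0))}{2\lambda^2}\le3L\tau\,\mathbb En_k+C .
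$$
Since $\lambda\le C$, the lemma follows. ∎
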